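\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}[defi]{Remark}
\newtheorem{alg}[defi]{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{conj}[defi]{Conjecture}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RIP}{\mathrm{RIP}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{trace}

\title{Sparse rank-one recovery: A sharp peakiness threshold under high-order restricted isometry, assuming planted vector hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
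\maketitle

\begin{abstract}
We ask how peaky two sparse vectors $u$ and $v$ must be for $uv^*$ to be efficiently recoverable from every operator that has a restricted isometry property with constant $\delta$. Let a bounded number of entries carry the fractions $\xi^2$ and $\mu^2$ of the energy of $u$ and $v$. If
\[
\frac{\xi^2}{1-\xi^2}+\frac{\mu^2}{1-\mu^2}>\frac{\delta^2}{1-\delta^2}
\]
and the order of the isometry property is a sufficiently large constant multiple of the sparsity, then a variant of Sparse Power Factorization recovers $uv^*$ stably in polynomial time. If the inequality is reversed, no polynomial-time algorithm succeeds for any such order, even without noise, assuming the conjectured hardness of finding a sparse vector planted in a random subspace. With one peaky factor the threshold is $\mu=\delta$. Under the randomized Exponential Time Hypothesis we also rule out, below the same curve, all efficient initializations that use only the back-projected data. Both lower bounds concern worst-case operators, not Gaussian ones.
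\end{abstract}

\section{Introduction}

In blind deconvolution and other bilinear inverse problems, the data depend linearly on the outer product $uv^*$ of two unknown vectors \cite{ARR}. If both vectors are sparse, a number of generic measurements that is nearly linear in the sparsities determines them. Recovering them efficiently at this rate is much harder. Combinations of the usual convex penalties fail \cite{Oymak}, no suitable efficient projection onto the signal set is known \cite{FGJR}, and two-stage methods need specially nested measurements \cite{BR}.

Lee, Wu, and Bresler \cite{LWB} reached the near-linear rate with \emph{Sparse Power Factorization} (SPF), provided that each factor has one dominant entry. Geppert, Krahmer, and St\"oger \cite{GKS} showed that smaller peaks can be paid for with more measurements. Both proofs use the measurement operator only through a restricted isometry property, so what they really balance is the peakiness of the signal against the restricted isometry constant $\delta$. The main question left open in \cite{GKS} is whether such a condition on the signal is needed at all.

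In this paper we answer this question within the restricted isometry framework and locate the balance exactly. To each of the numbers $\xi^2$, $\mu^2$, and $\delta^2$ associate its odds $x/(1-x)$. If the odds of the two peaks add up to more than the odds of $\delta^2$, then an isometry property of large constant order allows recovery in polynomial time. This holds for every $\delta<1$. If they add up to less, then recovery is at least as hard as finding a sparse vector planted in a random subspace, which is conjectured to be intractable \cite{MW}.

The threshold has a geometric explanation. The row and the column through the peaks form a cross in $uv^*$. An operator with constant $\delta$ can use the rest of the matrix to cancel the arms of this cross precisely when the ratio of their norms is at most $\delta/\sqrt{1-\delta^2}$. For the upper bound we show that whatever survives the cancellation can be amplified, provided that the algorithm keeps all its earlier estimates. For the lower bound we construct a cancelling operator, together with its exact measurements, without knowing the signal.

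Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:prev} reviews earlier work. Our results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The Euclidean norm of the $k$ largest entries of $x$ is $\|x\|_{[k]}$. For a subspace $U$, the orthogonal projections onto $U$ and its complement are $P_U$ and $P_U^\perp$. For an index set $I$, the space of vectors supported on $I$ is $\C^I$, and $\Pi_I$ projects onto it. Inner products are linear in the second argument.

\section{Power Factorization with memory: Algorithm and Initialization}\label{sec:alg}

\subsection{Problem formulation}
Let $u\in\C^{n_1}$ be $s_1$-sparse, let $v\in\C^{n_2}$ be $s_2$-sparse, and let $X=uv^*\neq0$. We observe
\[
b=\A(X)+z,\qquad \nu:=\|z\|/\|X\|_F,
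\]
for a known linear operator $\A\colon\C^{n_1\times n_2}\to\C^m$ and arbitrary noise $z$.

\begin{defi}[cf.\ \cite{LWB}]
Let $\M_t$ be the set of matrices of rank at most $t$ with at most $ts_1$ non-zero rows and at most $ts_2$ non-zero columns. We say that $\A$ has $\RIP(t,\delta)$ if
\[
(1-\delta)\|Z\|_F^2\le\|\A(Z)\|^2\le(1+\delta)\|Z\|_F^2\qquad\text{for all }Z\in\M_t.
\]
\end{defi}

Put $m_0:=(s_1+s_2)\log\max\{en_1/s_1,en_2/s_2\}$. A Gaussian operator has $\RIP(t,\delta)$ with high probability once $m\ge C_t\delta^{-2}m_0$ \cite[Theorem III.7]{LWB}. A constant order $t$ therefore costs only a constant factor in $m$.

\subsection{Sparse least squares along two subspaces}
SPF fixes an estimate of one factor and solves for the other. We fix two \emph{subspaces} $U\subset\C^{n_1}$ and $V\subset\C^{n_2}$ and solve for both factors at once. Let
\[
T=\{Z: P_U^\perp ZP_V^\perp=0\},\qquad \Pc(Z)=Z-P_U^\perp ZP_V^\perp .
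\]
For index sets with $U\subset\C^I$ and $V\subset\C^J$, let $T_{I,J}$ consist of the matrices in $T$ that are supported on $I\times J$. Since $\Pi_I$ commutes with $P_U$ and $\Pi_J$ with $P_V$, the orthogonal projection onto $T_{I,J}$ is $Z\mapsto\Pi_I\Pc(Z)\Pi_J$. We denote by $Z_{I,J}$ the minimizer of $\|b-\A(Z)\|$ over $T_{I,J}$.

\begin{alg}[$\mathrm{Fit}(U,V)$, with parameter $K$]\label{alg:fit}\leavevmode
\begin{enumerate}
\item Let $I_0,J_0$ be the smallest sets with $U\subset\C^{I_0}$ and $V\subset\C^{J_0}$. Below, $Z_j$ stands for $Z_{I_j,J_j}$.
\item For $j=0,\dots,K-1$ compute $G_j=\Pc(\A^*(b-\A(Z_j)))$. Obtain $I_{j+1}$ by adding to $I_j$ the $s_1$ rows of $G_j$ outside $I_j$ with the largest norms. Obtain $J_{j+1}$ in the same way by adding $s_2$ columns. If fewer remain, add all of them.
\item Return the $Z_j$, $j<K$, for which $\|\A(Z_{j+1}-Z_j)\|$ is smallest.
\end{enumerate}
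\end{alg}

\subsection{Initialization and iteration}
The subspaces start from a guess of the peak positions and then grow.

\begin{alg}[with parameters $k,K,L$]\label{alg:main}
Set $X_0=0$. For $i=1,2,\dots$ do the following.
\begin{enumerate}
\item Let $\hat u,\hat v$ be best $s_1$- and $s_2$-sparse approximations of the leading left and right singular vectors of $X_{i-1}$. If $X_{i-1}=0$, let them be zero.
\item For each pair of index sets $I,J$ of size $k$, start from $U=\C^I+\C\hat u$ and $V=\C^J+\C\hat v$, and repeat $L$ times
\[
Z\gets\mathrm{Fit}(U,V),\qquad U\gets U+\ran Z,\qquad V\gets V+\ran Z^*.
\]
\item Among all matrices $Z$ from Step 2, let $X_i$ be one that minimizes $\|b-\A(Z)\|$.
\end{enumerate}
\end{alg}

One iteration makes at most $L(n_1n_2)^k$ calls to Algorithm~\ref{alg:fit}, so it takes polynomial time for fixed $k,K,L$. Trading a larger support for accuracy, as in Algorithm~\ref{alg:fit}, is a known device \cite{SSZ}. Concatenated subspaces were used in \cite{LWB} to treat higher rank.

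\section{Previous results}\label{sec:prev}

The guarantee of \cite{LWB} requires one entry of each factor to carry more than half of its energy. It was extended as follows.

\begin{thm}[{\cite[Theorem 4.1 and its proof]{GKS}}]\label{thm:gks}
Let $\|u\|_{[k]}\ge\xi\|u\|$ and $\|v\|_\infty\ge\mu\|v\|$. Suppose that $\A$ has $\RIP(3,\delta)$ and that $\delta$ and $\nu$ are at most $c\min\{\xi^2\mu^2,\xi/\sqrt k\}$, for a small absolute constant $c$. Then SPF with thresholding initialization converges linearly up to a relative error $O(\nu)$.
\end{thm}

For Gaussian operators this requires $m\gtrsim\max\{\xi^{-4}\mu^{-4},k\xi^{-2}\}\,m_0$. Large entries have since been exploited in sparse phase retrieval \cite{WR}, sparse PCA \cite{XWE1}, and sparse canonical correlation analysis \cite{XWE2}. Those results are sufficient conditions in random models, up to unspecified constants. Sharp restricted isometry thresholds are known for $\ell_1$ and nuclear norm minimization \cite{CZ}, but they describe particular programs rather than all efficient algorithms. Computational barriers have been studied for sparse least squares in terms of the restricted condition number \cite{LMW}, and for sparse PCA under adversarial perturbations \cite{dKNS}. We are not aware of an earlier lower bound that relates peakiness to the restricted isometry constant.

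Our converse rests on the planted sparse vector problem \cite{DH}. Let $w'\in\R^n$ have independent entries that are standard Gaussian with probability $\rho$ and zero otherwise, and let $w=w'/\|w'\|$. Let $M$ be the orthogonal projection onto the span of $w$ and $d-1$ independent standard Gaussian vectors. Mao and Wein \cite{MW} prove a low-degree lower bound for the associated detection problem when $d\rho\gg\sqrt n$, and they conjecture that estimating $w$ is hard in this regime. We need only the following case, in which $d\rho$ is proportional to $n$.

\begin{conj}[cf.\ \cite{MW}]\label{conj}
For every fixed $\rho\in(0,1/2)$ and $d=\lceil\rho n\rceil$, no polynomial-time algorithm computes from $M$ a vector $\hat w$ such that $\sin\angle(\hat w,w)\to0$ in probability as $n\to\infty$.
\end{conj}

\section{Main Results}\label{sec:main}

For $\xi,\mu,\delta\in[0,1)$ define
\[
\kappa=\Big(\frac{\xi^2}{1-\xi^2}+\frac{\mu^2}{1-\mu^2}\Big)^{1/2},\qquad
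\tau=\frac{\delta}{\sqrt{1-\delta^2}},\qquad
p_0=\sqrt{(1-\xi^2)(1-\mu^2)}.
\]
The first theorem covers the region $\kappa>\tau$.

\begin{thm}\label{thm:upper}
For every $\eps\in(0,1)$ there are constants $K,L,C$ such that the following holds for all $k\le\min\{n_1,n_2\}$ and $t=Ck$. Let $\A$ have $\RIP(t,\delta)$ with $\delta\le1-\eps$. Let $\|u\|_{[k]}\ge\xi\|u\|$ and $\|v\|_{[k]}\ge\mu\|v\|$, where $\kappa>0$ and
\begin{equation}\label{eq:cond}
\kappa\ge(1+\eps)\Big(\tau+\frac{\nu}{p_0\sqrt{1-\delta}}\Big).
\end{equation}
Then the iterates of Algorithm~\ref{alg:main} satisfy $\|X_i-X\|_F\le(2^{-i}+C\nu)\|X\|_F$ for all $i$.
\end{thm}

The second theorem covers the region $\kappa<\tau$. A \emph{$(t,\delta,\xi,\mu)$-instance} consists of sparsities $s_1,s_2$, an operator $\A$ with $\RIP(t,\delta)$, and noiseless data $b=\A(uv^*)$, where $u$ and $v$ are sparse unit vectors with $\|u\|_\infty\ge\xi$ and $\|v\|_\infty\ge\mu$. Algorithms may be randomized, and must then succeed with probability at least $2/3$ on each instance. In Conjecture~\ref{conj} and Theorem~\ref{thm:lower} they compute with real numbers.

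\begin{thm}\label{thm:lower}
Assume Conjecture~\ref{conj}. Fix $t\in\mathbb N$ and $\xi,\mu,\delta\in[0,1)$ with $\kappa<\tau$. Then there is a constant $C$ such that no polynomial-time algorithm returns a matrix $\widehat X$ with $\|\widehat X-uv^*\|_F\le p_0/8$ on all $(t,\delta,\xi,\mu)$-instances with $m\le Cm_0$.
\end{thm}

Under Conjecture~\ref{conj}, the curve $\kappa=\tau$ thus separates the tractable from the intractable parameters, for every fixed $k$. We discuss some special cases.
\begin{itemize}
\item \textbf{One peaky factor:} For $\xi=0$ the threshold is $\mu=\delta$. The other factor may be completely flat.
\item \textbf{Two peaky factors:} For $\xi=\mu$ the threshold is $\mu^2=\delta^2/(2-\delta^2)$. For small peaks the relevant quantity is $\sqrt{\xi^2+\mu^2}$, whereas Theorem~\ref{thm:gks} involves $\xi^2\mu^2$.
\item \textbf{Arbitrary sparse signals:} Take $\xi=\mu=0$. Under Conjecture~\ref{conj}, no fixed order and no fixed $\delta>0$ make recovery tractable. This contrasts with sparse vectors and with low-rank matrices \cite{CZ}.
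\item \textbf{Gaussian operators:} Suppose that one normalized factor has an entry of modulus at least $\zeta\le1/2$. Theorem~\ref{thm:upper} with $k=1$, $\eps=1/2$, and $\delta=\zeta/4$ gives uniform recovery from $m\gtrsim\zeta^{-2}m_0$ measurements whenever $\nu\le\zeta/8$.
\item \textbf{Isometries of low order:} Every matrix in $\M_t$ is a sum of $t^3$ orthogonal matrices in $\M_1$. By \eqref{eq:polar} below, $\RIP(2,\delta)$ therefore implies $\RIP(t,t^3\delta)$. So already at the order used in \cite{LWB,GKS}, a single peak of size $C(\delta+\nu)$ suffices, while by Theorem~\ref{thm:lower} a peak smaller than $\delta$ does not.
\end{itemize}

\begin{remark}
For small parameters, \eqref{eq:cond} reads $\sqrt{\xi^2+\mu^2}\ge(1+\eps+o(1))(\delta+\nu)$. Under Conjecture~\ref{conj} this dependence on the noise is also sharp. Suppose that $\sqrt{\xi^2+\mu^2}\le(1-\eps)(\delta+\nu)$, where $\delta>0$ and $\nu$ are fixed and small in terms of $\eps$. Multiplying $\xi$ and $\mu$ by $\delta/(\delta+\nu)$ gives parameters below the curve. The corresponding hard signal $X'$ has the form \eqref{eq:signal}. Restoring its peaks gives a signal $X$ with $\|X-X'\|_F\le(1-\eps/2)\nu$. Hence $\A(X')$ is an observation of $X$ at noise level at most $\nu$. An estimate of $X$ with error $1/10$ would estimate $X'$ to the accuracy that Theorem~\ref{thm:lower} excludes.
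\end{remark}

The spectral, thresholding, and sparse PCA initializations discussed in \cite{LWB,GKS} use only the matrix $\A^*(b)$. For such methods we can replace Conjecture~\ref{conj} by a worst-case assumption, and we can let $\delta$ decay almost as fast as $s^{-1/2}$. The randomized Exponential Time Hypothesis (ETH) states that, for some $c>0$, no randomized algorithm solves 3-SAT with $N$ variables in time $O(2^{cN})$. In the next theorem algorithms work with bits, and inputs are supplied to polynomial precision.

\begin{thm}\label{thm:eth}
Assume the randomized ETH. Fix $t\in\mathbb N$ and $\eps\in(0,1/2)$. Let $\xi,\mu,\delta$ be efficiently computable functions of $s=s_1=s_2$ such that, for large $s$,
\[
s^{-1/2+\eps}\le\delta\le1-\eps\qquad\text{and}\qquad\kappa\le(1-\eps)\tau .
\]
Then there is a constant $C$ such that no polynomial-time algorithm, given only $s$ and $\A^*(b)$, returns a vector $v_0$ with $\sin\angle(v_0,v)\le(1-\eps)\sqrt{1-\mu^2}$ on all $(t,\delta,\xi,\mu)$-instances with $m\le C\delta^{-2}m_0$.
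\end{thm}

The coordinate vector at the peak of $v$ already achieves $\sqrt{1-\mu^2}$. So below the curve, these initializations cannot improve appreciably on the position of the peak.

\section{Proofs}\label{sec:proofs}

\subsection{Technical tools}
If $\A$ has $\RIP(t,\delta)$ and $\mathcal S\subset\M_t$ is a linear space, then the compression of $\A^*\A$ to $\mathcal S$ has its spectrum in $[1-\delta,1+\delta]$. In particular,
\begin{equation}\label{eq:polar}
|\langle\A(Y),\A(Y')\rangle-\langle Y,Y'\rangle|\le\delta\|Y\|_F\|Y'\|_F\qquad\text{for }Y,Y'\in\mathcal S.
\end{equation}
The constant $\tau$ enters through the following form of Wielandt's inequality.

\begin{lemma}\label{lem:wie}
Let $\A$ have $\RIP(t,\delta)$. Let $\mathcal S$ be a linear space and let $Y\perp\mathcal S$ with $\mathcal S+\C Y\subset\M_t$. The minimizer $R\in\mathcal S$ of $\|\A(Y)+z-\A(R)\|$ satisfies
\[
\|R\|_F\le\tau\|Y\|_F+\|z\|/\sqrt{1-\delta}.
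\]
\end{lemma}

\begin{proof}
The minimizer is linear in $(Y,z)$. If $Y=0$, then $\|\A(R)\|\le\|z\|$, which gives the second term. If $z=0$, then $\A(R)\perp\A(R-Y)$, and \eqref{eq:polar} yields
\[
\|R\|_F^2=\langle R,R-Y\rangle\le\delta\|R\|_F\big(\|R\|_F^2+\|Y\|_F^2\big)^{1/2}.
\]
Rearranging gives $\|R\|_F\le\tau\|Y\|_F$.
\end{proof}

The next lemma describes the extremal case. Write $\bar\xi=\sqrt{1-\xi^2}$, $\bar\mu=\sqrt{1-\mu^2}$, and
\[
c_0=(\bar\xi\mu,\ \xi\bar\mu,\ p_0)^T\in\R^3,\qquad\delta_0=\kappa/\sqrt{1+\kappa^2}.
\]
Note that $\kappa<\tau$ is equivalent to $\delta_0<\delta$.

\begin{lemma}\label{lem:three}
There is a symmetric $G\in\R^{3\times3}$ with spectrum in $[1-\delta_0,1+\delta_0]$ and $Gc_0=p_0e_3$. Moreover, $G=e_3e_3^T+B^TB$ for some $B\in\R^{3\times3}$ with $Bc_0=0$.
\end{lemma}

\begin{proof}
We have $\|p_0e_3-c_0\|=\kappa p_0=\delta_0\|c_0\|$. Hence there is a symmetric orthogonal matrix $S$ with $\delta_0Sc_0=p_0e_3-c_0$. Take $G=\mathrm{Id}+\delta_0S$. Since $c_0^TGc_0=p_0^2$,
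\[
G-e_3e_3^T=G-\frac{Gc_0c_0^TG}{c_0^TGc_0}.
\]
This matrix annihilates $c_0$, and it is positive semidefinite by the Cauchy--Schwarz inequality. Let $B$ be its square root.
\end{proof}

The last tool reduces the number of measurements.

\begin{lemma}\label{lem:compress}
Let $\A_0$ have $\RIP(t,\delta')$ with $\delta'<1$, and let $b_0=\A_0(X)$ and $\eps'\in(0,1)$. Let $\Gamma$ have $m-1$ rows and independent $\mathcal N(0,\frac1{m-1})$ entries, where $m\ge C_t\eps'^{-2}m_0$. Define
\[
\A(Z)=\Big(\frac{\langle b_0,\A_0(Z)\rangle}{\|b_0\|},\ \Gamma P_{\C b_0}^\perp\A_0(Z)\Big).
\]
Then $\A(X)=\|b_0\|e_1$ and $\A^*\A(X)=\A_0^*\A_0(X)$. With probability at least $1-e^{-c\eps'^2m}$, the operator $\A$ has $\RIP(t,\delta'+\eps')$.
\end{lemma}

\begin{proof}
The two identities follow from the definition. Let $\mathcal B=P_{\C b_0}^\perp\A_0$ and
\[
h(Z,Z')=\langle\Gamma\mathcal B(Z),\Gamma\mathcal B(Z')\rangle-\langle\mathcal B(Z),\mathcal B(Z')\rangle .
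\]
It suffices to show that the maximum $h_*$ of $|h|$ over unit matrices $Z,Z'\in\M_t$ is at most $\eps'$. For a fixed pair, Bernstein's inequality gives $|h(Z,Z')|\le\eps'/2$ with probability at least $1-Ce^{-c\eps'^2m}$.

For each choice of $ts_1$ rows and $ts_2$ columns, the unit matrices of rank at most $t$ supported there have a $\frac18$-net of size $\exp(Ct^2(s_1+s_2))$, see \cite[Lemma 3.1]{CP}. A union bound gives $|h|\le\eps'/2$ on all pairs of net points. The difference between a matrix and its net point is a sum of two orthogonal elements of $\M_t$. Hence $h_*\le\eps'/2+2\sqrt2\,h_*/8$, so $h_*\le\eps'$.
\end{proof}

\subsection{Proof of the recovery guarantee}
The algorithm is scale equivariant, so we may assume $\|u\|=\|v\|=1$. In every call of Algorithm~\ref{alg:fit} we have $\dim U+\dim V\le2(k+1)3^{L-1}$. Even after adding the supports of $u$ and $v$, the index sets have at most $(k+2+KL)s_1$ and $(k+2+KL)s_2$ elements. So all spaces used below lie in $\M_t$ if $t=Ck$ and $C$ is large in terms of $K$ and $L$.

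For given $U$ and $V$, let $\alpha=\angle(u,U)$ and $\beta=\angle(v,V)$, and put
\[
p=\sin\alpha\sin\beta,\qquad
\sigma=(\sin^2\alpha\cos^2\beta+\cos^2\alpha\sin^2\beta)^{1/2}.
\]
Thus $p=\|X-\Pc(X)\|_F$, and $\sigma=\|\Pc(X)-P_UXP_V\|_F$ is the norm of the arms of the cross. We also set
\[
\eta=\frac{\nu}{\sqrt{1-\delta}},\qquad E=\tau p+\eta,\qquad\gamma=\Big(\frac{1+\delta}{1-\delta}\Big)^{3/2}K^{-1/2}.
\]

\begin{lemma}\label{lem:fit}
The output $Z$ of Algorithm~\ref{alg:fit} satisfies $\|Z-\Pc(X)\|_F\le E+\gamma(\sigma+E)$.
\end{lemma}

\begin{proof}
Let $Z_j^\sharp=Z_{I_j\cup\supp u,\,J_j\cup\supp v}$. The space over which $Z_j^\sharp$ minimizes contains $\Pc(X)$ and is orthogonal to $X-\Pc(X)$. Lemma~\ref{lem:wie} therefore gives
\begin{equation}\label{eq:oracle}
\|Z_j^\sharp-\Pc(X)\|_F\le E.
\end{equation}

The matrix $G_j$ vanishes on $I_j\times J_j$ by the optimality of $Z_j$, and on $I_j^c\times J_j^c$ because it lies in $T$. So for $I\supset I_j$ and $J\supset J_j$, the number $\|\Pi_IG_j\Pi_J\|_F^2$ is the sum of the squared norms of the added rows and columns. The algorithm maximizes this sum over all additions of $s_1$ rows and $s_2$ columns. By the normal equations, $\Pi_IG_j\Pi_J$ is the projection of $\A^*\A(Z_{I,J}-Z_j)$ onto $T_{I,J}$. Its norm thus lies between $1-\delta$ and $1+\delta$ times $\|Z_{I,J}-Z_j\|_F$. Consequently,
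\begin{equation}\label{eq:greedy}
\|Z_j^\sharp-Z_j\|_F\le\frac{1+\delta}{1-\delta}\|Z_{j+1}-Z_j\|_F .
\end{equation}

The least squares problems are nested, and $Y=P_UXP_V$ lies in $T_{I_0,J_0}$. Pythagoras' theorem and \eqref{eq:oracle} give
\begin{align*}
\sum_{j<K}\|\A(Z_{j+1}-Z_j)\|^2
&=\|b-\A(Z_0)\|^2-\|b-\A(Z_K)\|^2\\
&\le\|b-\A(Y)\|^2-\|b-\A(Z_K^\sharp)\|^2\\
&=\|\A(Z_K^\sharp-Y)\|^2\le(1+\delta)(\sigma+E)^2 .
\end{align*}
For the selected index $j$, the right-hand side of \eqref{eq:greedy} is therefore at most $\gamma(\sigma+E)$. Combining this with \eqref{eq:oracle} proves the claim.
\end{proof}

The next lemma shows why it pays to keep the old subspaces: any gain over the threshold, however small, is repeated in every step.

\begin{lemma}\label{lem:contract}
Assume \eqref{eq:cond}, $\cos\alpha\ge\xi$, $\cos\beta\ge\mu$, and $\gamma\le\eps/12$. Let $Z=\mathrm{Fit}(U,V)$, and let $p'$ be the value of $p$ for $U'=U+\ran Z$ and $V'=V+\ran Z^*$. Then
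\[
p\le6\eta/\eps\qquad\text{or}\qquad p'\le\lambda p,\qquad\text{where }\lambda=\frac{1+2\eps/3}{1+\eps}<1 .
\]
\end{lemma}

\begin{proof}
We may assume $p>0$. Let $\theta=(1+\eps/3)/(1+\eps)$.

Suppose first that $E\le\theta\sigma$. By Lemma~\ref{lem:fit}, the matrix $R=Z-\Pc(X)$ satisfies $\|R\|_F\le(\theta+2\gamma)\sigma\le\lambda\sigma$. Let $\alpha'\le\alpha$ and $\beta'\le\beta$ be the new angles. Since $P_{U'}^\perp Z=0$ and $\Pc(X)P_V=XP_V$,
\[
\sin\alpha'\cos\beta=\|P_{U'}^\perp XP_V\|_F=\|P_{U'}^\perp RP_V\|_F\le\|P_U^\perp RP_V\|_F .
\]
In the same way $\cos\alpha\sin\beta'\le\|P_URP_V^\perp\|_F$. These two blocks of $R$ are orthogonal, so
\[
\sin^2\alpha'\cos^2\beta+\cos^2\alpha\sin^2\beta'\le\lambda^2(\sin^2\alpha\cos^2\beta+\cos^2\alpha\sin^2\beta).
\]
As $\kappa>0$, the cosines are not both zero. Hence $\sin\alpha'\le\lambda\sin\alpha$ or $\sin\beta'\le\lambda\sin\beta$, and $p'\le\lambda p$ follows.

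Now suppose that $E>\theta\sigma$. We have $\sigma/p=(\cot^2\alpha+\cot^2\beta)^{1/2}\ge\kappa$, so $\tau p\le\sigma/(1+\eps)$ by \eqref{eq:cond}. This forces $\eta>\eps\sigma/6$, and it remains to show that $p\le\sigma$. Otherwise $x=\cos^2\alpha$ and $y=\cos^2\beta$ are both less than $1/2$. The function $\sigma^2=x+y-2xy$ is non-decreasing in each variable on $[0,1/2]^2$. Using \eqref{eq:cond} and $p\le p_0$ we obtain
\[
\sigma\ge\kappa p_0\ge(1+\eps)(\tau p_0+\eta)\ge(1+\eps)E,
\]
which contradicts $E>\theta\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $e=\|X_{i-1}-X\|_F$. We first show that
\begin{equation}\label{eq:restart}
\operatorname{dist}(u,\C\hat u)\le4e,\qquad\operatorname{dist}(v,\C\hat v)\le4e .
\end{equation}
This is trivial if $X_{i-1}=0$. Otherwise the best rank-one approximation of $X_{i-1}$ is within $2e$ of $X$. Applying it to $v$ gives a multiple of the leading left singular vector within $2e$ of $u$. Passing to a best $s_1$-sparse approximation at most doubles this distance. The argument for $v$ is the same.

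Consider the run of Step 2 in which $I$ and $J$ index the $k$ largest entries of $u$ and $v$. Throughout this run, $\cos\alpha\ge\xi$ and $\cos\beta\ge\mu$. By \eqref{eq:restart}, also $p\le4e$ and $\sigma\le6e$. If $K$ is large enough that $\gamma\le\eps/12$, then by Lemma~\ref{lem:contract} one of the $L$ calls has $p\le4\lambda^{L-1}e+6\eta/\eps$. By Lemma~\ref{lem:fit}, its output satisfies
\[
\|Z-X\|_F\le p+2E+\gamma\sigma\le(1+2\tau)p+2\eta+6\gamma e .
\]
Since $X_i$ has no larger residual than $Z$,
\[
\sqrt{1-\delta}\,\|X_i-X\|_F\le\sqrt{1+\delta}\,\|Z-X\|_F+2\nu .
\]
Now $1-\delta\ge\eps$, $\tau\le\eps^{-1/2}$, and $\gamma\le(2/\eps)^{3/2}K^{-1/2}$. So we can choose $K$, $L$, and $C$, depending only on $\eps$, such that $\|X_i-X\|_F\le e/2+C\nu/2$. The theorem follows by induction on $i$.
\end{proof}

\subsection{Proof of the converse}
Let $w$ and $M$ be as in Conjecture~\ref{conj}, and let $s=\lceil2\rho n\rceil$. Put
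\[
M'=M-ww^T,\qquad g=w\otimes w,\qquad Q=M\otimes M .
\]
The known projection $Q$ satisfies $Qg=g$. On sparse vectors it acts almost like the unknown projection $gg^T$.

\begin{lemma}\label{lem:iso}
For all $t\in\mathbb N$ and $\gamma>0$ there is $\rho>0$ such that, with probability tending to one, $w$ is $s$-sparse and
\begin{enumerate}
\item[(a)] $\|M'x\|\le\gamma\|x\|$ for all $2s$-sparse $x\in\C^n$,
\item[(b)] $\|Qx-(g^Tx)g\|\le\gamma\|x\|$ for all $2ts^2$-sparse $x\in\C^{n^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the law of large numbers we may assume that $w$ is $s$-sparse and that $\sum_iw_i^4\le7/s$. Fix an integer $\ell\ge2t$. The matrix $M'$ projects onto the range of $P_{\C w}^\perp\Gamma$, where $\Gamma$ is a standard Gaussian $n\times(d-1)$ matrix.

We use the standard Gaussian singular value bounds, together with a union bound over sets of rows. For small $\rho$ they show that, with probability tending to one, the smallest singular value of $P_{\C w}^\perp\Gamma$ is at least $\sqrt n/2$, and any $(\ell+1)s$ rows of $\Gamma$ form a matrix of norm at most $C\sqrt{\ell\rho n\log(1/\rho)}$. If $x$ is $\ell s$-sparse, then $P_{\C w}^\perp x$ is $(\ell+1)s$-sparse. Hence
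\[
\|M'x\|\le\frac2{\sqrt n}\|\Gamma^TP_{\C w}^\perp x\|\le\gamma_1\|x\|,\qquad\gamma_1=2C\sqrt{\ell\rho\log(1/\rho)} .
\]

For (b), view $x$ as an $n\times n$ matrix $Y$ with $\|Y\|_F=1$. Write $Y=Y_1+Y_2$, where $Y_1$ holds the rows with at most $\ell s$ non-zero entries. Then $\|Y_1M'\|_F\le\gamma_1$. The matrix $Y_2$ has at most $2ts/\ell\le s$ non-zero rows, so $\|M'Y_2\|_F\le\gamma_1$. By the Cauchy--Schwarz inequality, $w$ has norm at most $(14t/\ell)^{1/4}$ on these rows. Therefore
\[
\|MYM'\|_F\le\|Y_1M'\|_F+\|M'Y_2\|_F+\|w^TY_2\|\le2\gamma_1+(14t/\ell)^{1/4}.
\]
By symmetry the same bound holds for $M'YM$. Finally,
\[
MYM-(w^TYw)ww^T=MYM'+M'YMww^T .
\]
Choosing first $\ell$ large and then $\rho$ small gives (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\gamma\le1/6$ be a small constant, choose $\rho$ by Lemma~\ref{lem:iso}, and assume the conclusions of that lemma. Let $n_1=n_2=n^2+1$ and $s_1=s_2=s^2+1$, and consider the signal
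\begin{equation}\label{eq:signal}
u=(\xi,\ \bar\xi g),\qquad v=(\mu,\ \bar\mu g),\qquad
X=uv^*=\begin{pmatrix}\xi\mu&\xi\bar\mu\,g^T\\ \bar\xi\mu\,g&p_0\,gg^T\end{pmatrix}.
\end{equation}

\emph{The operator.} To cancel the arms against the main block we need a known linear map that sends $gg^T$ to $g$. Identify $\C^{n^2}$ with the $n\times n$ matrices, and let $\mathcal C\colon\C^{n^2\times n^2}\to\C^{n^2}$ be the linear map that sends $xy^T$ to the matrix product of $x$ and $y$. The Frobenius norm is submultiplicative and $ww^T$ is idempotent, so
\begin{equation}\label{eq:contraction}
\|\mathcal C(Y)\|\le\|Y\|_*,\qquad\mathcal C(gg^T)=g .
\end{equation}
Let $B$ be the matrix from Lemma~\ref{lem:three}. For $Z=\begin{pmatrix}a&y^T\\x&Y\end{pmatrix}$ define
\[
\A_0(Z)=\Bigg(a,\ \tr(QYQ),\ x-Qx,\ y-Qy,\ Y-QYQ,\ (B\otimes\mathrm{Id})\begin{pmatrix}Qx\\Qy\\\mathcal C(QYQ)\end{pmatrix}\Bigg).
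\]
This operator can be computed from $M$ in polynomial time. For $Z=X$ the last component equals $(Bc_0)\otimes g=0$. Therefore
\[
\A_0(X)=(\xi\mu,\ p_0,\ 0,\ 0,\ 0,\ 0),
\]
and these data are known without knowing $w$.

\emph{Restricted isometry.} Let $Z\in\M_t$ with $\|Z\|_F=1$, and put $c=(g^Tx,\ g^Ty,\ g^TYg)^T$. By Lemma~\ref{lem:iso}(b), the vectors $Qx$ and $Qy$ are within $\gamma$ of $c_1g$ and $c_2g$. The singular vectors of $Y$ are $2ts^2$-sparse, and $\|Y\|_*\le\sqrt t$. Applying (b) to each of them gives
\[
\|QYQ-c_3gg^T\|_*\le2\sqrt t\,\gamma .
\]
By \eqref{eq:contraction} and $|\tr(\cdot)|\le\|\cdot\|_*$, the vector $\A_0(Z)$ is thus within $O(\sqrt t\,\gamma)$ of
\[
\big(a,\ c_3,\ x-c_1g,\ y-c_2g,\ Y-c_3gg^T,\ (Bc)\otimes g\big).
\]
The squared norm of this vector is
\[
1-\|c\|^2+|c_3|^2+\|Bc\|^2=1+\langle c,(G-\mathrm{Id})c\rangle\in[1-\delta_0,1+\delta_0].
\]
Since $\delta_0<\delta$, the operator $\A_0$ has $\RIP(t,(\delta_0+\delta)/2)$ if $\gamma$ is small enough. Lemma~\ref{lem:compress} now produces, with probability tending to one, a $(t,\delta,\xi,\mu)$-instance with $m\le Cm_0$.

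\emph{Decoding.} Suppose that an algorithm returns $\widehat X$ with error at most $p_0/8$. The real part of its main block, divided by $p_0$, is within $1/8$ of $gg^T$. Reshape it into an $n\times n^3$ matrix, which is then within $1/8$ of $w(w\otimes w\otimes w)^T$. As in \eqref{eq:restart}, thresholding its leading left singular vector and normalizing gives an $s$-sparse unit vector $x$ with $\sin\angle(x,w)\le1/2$.

Since $M'w=0$, Lemma~\ref{lem:iso}(a) yields
\begin{equation}\label{eq:power}
\|Mx-(w^Tx)w\|\le\gamma\sin\angle(x,w)
\end{equation}
for every $s$-sparse unit vector $x$. Replacing $x$ by the normalized best $s$-sparse approximation of $Mx$ therefore multiplies the sine by at most $2\gamma/\cos\angle(x,w)\le1/2$. After $n$ such steps the sine is at most $2^{-n}$.

We repeat the whole procedure $n$ times and keep the result with the largest $\|Mx\|$. By \eqref{eq:power}, the quantity $1-\|Mx\|^2$ lies between $1-\gamma^2$ and $1$ times $\sin^2\angle(x,w)$. So the selected vector estimates $w$ consistently, contradicting Conjecture~\ref{conj}.
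\end{proof}

\subsection{Proof of the lower bound for initializations}
By isolation \cite{CIKP} and sparsification \cite{IPZ}, the randomized ETH implies the following: no randomized algorithm finds, in time $2^{o(N)}$, the solution of a uniquely satisfiable 3-CNF formula with $N$ clauses. We first make the uniqueness robust. The proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:csp}
Fix $a>0$. For large $N$, a uniquely satisfiable 3-CNF formula with $N$ clauses can be transformed in polynomial time into a system of Boolean constraints, each on at most three of $N'\in[N,N^{1+a}]$ variables, with the following properties. The system has a solution $x^\star$ from which the satisfying assignment can be read off. If $x\in\{0,1\}^{N'}$ and a set $F$ of variables meets every constraint that $x$ violates, then $x$ differs from $x^\star$ in at most $N^a|F|$ positions.
\end{lemma}

Next we hide $x^\star$ in a biclique of a graph that has no other small dense subgraph. The graph of partial assignments and the count of its bicliques follow Manurangsi \cite{Man}. The passage from bicliques to regular subgraphs is the inequality of Galvin and Tetali \cite{GT}, which we derive from \cite{Fin}.

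\begin{lemma}\label{lem:graph}
Fix $a\in(0,1/100]$, and let $r=\lceil\sqrt N\rceil$ and $D=\lceil N^{8a}\rceil$. Given a formula as in Lemma~\ref{lem:csp}, one can sample in time $\exp(O(N^{1-a}))$ the $n\times n$ biadjacency matrix $W$ of a bipartite graph such that, with probability at least $\exp(-N^{1-a})$, the following holds. There are sets $S_1,S_2$ of $r$ left and $r$ right vertices such that
\begin{enumerate}
\item[(a)] $S_1\times S_2$ is a biclique, and every other vertex has fewer than $D$ neighbors in $S_1\cup S_2$,
\item[(b)] for $2\le h\le r^2$, every $h\times h$ submatrix of $W-1_{S_1}1_{S_2}^T$ contains $O(D^2h\log h)$ ones,
\item[(c)] $x^\star$ can be read off from $S_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta=1/\lceil N^{2a}\rceil$. Let $\mathbb Q$ be the law of a partial assignment in $\{0,1,*\}^{N'}$ whose independent coordinates equal $0$ and $1$ with probability $\theta/(1+\theta)$ each. A partial assignment is \emph{valid} if it violates no constraint all of whose variables it assigns. It is \emph{true} if it agrees with $x^\star$, which has probability $\pi=(1+\theta)^{-N'}$. Conditionally on agreeing with a fixed string, it assigns each variable independently with probability $\theta$.

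Draw $n=\lfloor r^{-2D}/\pi\rfloor\le\exp(N^{1-a})$ independent samples from $\mathbb Q$ for each side of the graph. Join two vertices on opposite sides if both are valid and they do not contradict each other. For a bipartite graph $H$, let $P(H)$ be the probability that independent samples, placed at its vertices, realize all its edges.

\emph{Step 1: $P(K_{D,D})\le2\pi^{2D}$.} For $\omega\in\{0,1,\mathsf l,\mathsf r\}^{N'}$, let $A_\omega$ be the set of valid partial assignments whose $i$th coordinate
\begin{itemize}
\item lies in $\{\omega_i,*\}$ if $\omega_i\in\{0,1\}$,
\item is arbitrary if $\omega_i=\mathsf l$, and equals $*$ if $\omega_i=\mathsf r$.
\end{itemize}
Define $B_\omega$ with the roles of $\mathsf l$ and $\mathsf r$ exchanged. Every biclique lies in some $A_\omega\times B_\omega$.

Let $f$ be the number of letters $\mathsf l,\mathsf r$ in $\omega$. Choose a maximal family of variable-disjoint constraints that involve only the other positions and are violated by $\omega$. Let $\ell$ be its size, and let $j(\omega)=f+3\ell$. In the product $\mathbb Q(A_\omega)\mathbb Q(B_\omega)$, a position in $\{0,1\}$ contributes $(1+\theta)^{-2}$, and any other position contributes $\frac{1-\theta}{1+\theta}=(1-\theta^2)(1+\theta)^{-2}$. Validity requires that none of the $\ell$ constraints is fully assigned. Hence
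\[
\mathbb Q(A_\omega)\mathbb Q(B_\omega)\le\pi^2(1-\theta^2)^f(1-\theta^3)^{2\ell}\le\pi^2e^{-\theta^3j(\omega)/2}.
\]
Replace $\mathsf l$ and $\mathsf r$ by $0$ and apply Lemma~\ref{lem:csp}, with $F$ consisting of these $f$ positions and the variables of the family. It follows that $\omega$ differs from $x^\star$ in at most $2N^aj(\omega)$ positions. So at most $(4N')^{2N^aj}$ strings have $j(\omega)=j$. As $D\theta^3\ge N^{2a}/8$, for large $N$ we obtain
\[
P(K_{D,D})\le\pi^{2D}\sum_{j\ge0}(4N')^{2N^aj}e^{-D\theta^3j/2}\le2\pi^{2D}.
\]

\emph{Step 2: regular graphs.} Finner's inequality \cite{Fin} states that $\mathbb E\prod_i\phi_i\le\prod_i(\mathbb E\phi_i^D)^{1/D}$ for non-negative functions of independent variables, if each variable enters exactly $D$ of the functions. Let $H$ be $D$-regular with $h$ vertices on each side. Let $\phi_i$ be the conditional probability, given the left vertices, that the $i$th right vertex realizes its edges. Then $\mathbb E\phi_i^D=P(K_{D,D})$, so
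\[
P(H)\le P(K_{D,D})^{h/D}\le2^h\pi^{2h}.
\]

\emph{Step 3: conditioning.} Each side contains exactly $r$ true vertices with probability at least $\frac14(n\pi/r)^{2r}=\exp(-O(rD\log r))$. For large $N$ this exceeds $2\exp(-N^{1-a})$. Condition on this event and on the positions $S_1,S_2$ of the true vertices. The vertices remain independent, and the law of each false vertex is at most $2\mathbb Q$. The true vertices form a biclique. It suffices to show that (a)--(c) now hold with probability tending to one.

A sample from $\mathbb Q$ contradicts none of $D$ independent true vertices with probability $\pi(1+\theta(1-\theta)^D)^{N'}\le2\pi$. So (a) fails with probability at most $8n\pi r^D\le8r^{-D}$.

By Step 2, the expected number of $D$-regular subgraphs on false vertices, with at most $r^2$ vertices on each side, is at most
\[
\sum_{1\le h\le r^2}n^{2h}\,h^{Dh}\,4^h\,2^h\pi^{2h}\le\sum_{h\ge1}(8r^{-2D})^h=o(1).
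\]
By Pyber's theorem \cite{Pyb}, a graph on $h$ vertices without a $D$-regular subgraph has $O(D^2h\log h)$ edges. Together with (a), this gives (b).

Finally, some variable is assigned by no vertex of $S_1$ with probability at most $N'(1-\theta)^r=o(1)$. This gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Apply Lemma~\ref{lem:graph} with $a=\eps/100$, and suppose that (a)--(c) hold. Let $s=r+1$, $g_1=1_{S_1}/\sqrt r$, and $g_2=1_{S_2}/\sqrt r$. Put $u=(\xi,\bar\xi g_1)$, $v=(\mu,\bar\mu g_2)$, and $X=uv^*$. We claim that the known matrix
\[
W_0=\begin{pmatrix}\xi\mu&0\\0&p_0W/r\end{pmatrix}
\]
equals $\A^*(b)$ for an admissible instance with signal $X$. The operator need only exist, so it may depend on $S_1$ and $S_2$.

Let $\mathcal G$ act as the matrix $G$ from Lemma~\ref{lem:three} on the span of the orthonormal matrices
\[
\begin{pmatrix}0&0\\g_1&0\end{pmatrix},\qquad\begin{pmatrix}0&g_2^T\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&0\\0&g_1g_2^T\end{pmatrix},
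\]
and as the identity on the orthogonal complement. Then $\Delta=W_0-\mathcal G(X)$ vanishes outside the main block, where it equals $p_0(W-1_{S_1}1_{S_2}^T)/r$. In particular $\langle\Delta,X\rangle=0$. With $\chi=\langle X,\mathcal G(X)\rangle\ge p_0^2$, define
\[
\A_0(Z)=\mathcal G^{1/2}\big(Z+\chi^{-1}\langle\Delta,Z\rangle X\big).
\]
Then $\A_0(X)=\mathcal G^{1/2}(X)$ and $\A_0^*\A_0(X)=\mathcal G(X)+\Delta=W_0$. For unit $Z\in\M_t$, property (b) gives
\[
\|\A_0(Z)-\mathcal G^{1/2}(Z)\|=\chi^{-1/2}|\langle\Delta,Z\rangle|=O\big(D\sqrt{t\log r/r}\big)=o(\delta).
\]
The function $x\mapsto x/\sqrt{1+x^2}$ is increasing and concave on $[0,\infty)$. Hence $\kappa\le(1-\eps)\tau$ implies $\delta-\delta_0\ge\eps\delta(1-\delta^2)\ge\eps^2\delta$. So $\A_0$ has $\RIP(t,\delta-\eps^2\delta/2)$ for large $N$, and Lemma~\ref{lem:compress} with $\eps'=\eps^2\delta/2$ proves the claim.

Suppose that an algorithm computes $v_0$ as in the theorem from $W_0$. Let $y$ be obtained from $v_0$ by deleting the first entry and normalizing. Then $\sin\angle(y,g_2)\le1-\eps$, so $|\langle y,g_2\rangle|\ge\sqrt\eps$. Let $J$ index the $\lceil4r/\eps\rceil$ largest entries of $y$. The other entries have modulus at most $\sqrt{\eps/(4r)}$, so they contribute at most $\sqrt\eps/2$ to the inner product. It follows that $|J\cap S_2|\ge\eps r/4\ge D$.

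We try all subsets of $J$ of size $D$. By (a), the common neighborhood of one of them is $S_1$. By (c) this reveals the satisfying assignment, which we can verify. Repeating the experiment $\exp(O(N^{1-a}))$ times solves the formula with high probability in time $\exp(O(N^{1-a}))$. This contradicts the randomized ETH.
\end{proof}

\section{Outlook}

Several questions remain open. We do not treat the boundary $\kappa=\tau$, and the order $t$ in Theorem~\ref{thm:upper} grows as the boundary is approached. For a fixed small order, our results determine the threshold only up to a constant factor. It would also be desirable to derive Theorem~\ref{thm:lower} from a worst-case assumption. The proof of Theorem~\ref{thm:eth} does not achieve this, because its operator depends on the hidden solution. Finally, our lower bounds show what the restricted isometry property alone can guarantee. They do not apply to a specific ensemble, such as Gaussian operators or those arising in blind deconvolution, where an algorithm may exploit further structure.

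\appendix
\section{Proof of Lemma~\ref{lem:csp}}\label{app}

The construction is an algebraic proof system in the style of \cite{BFLS}. We use the following result of Viderman \cite[Theorem 3.2 and Corollary 3.3]{Vid}. Let $d\ge3$, and consider a linear code of relative distance at least $1/2$. Then the relative distance of a word from the $d$th tensor power of the code is at most $C_d$ times the fraction of axis-parallel two-dimensional planes on which the word is not in the tensor square.

\begin{proof}[Proof of Lemma~\ref{lem:csp}]
Fix $d\ge3$. Implicit constants may depend on $d$, while $C$ and $c$ are absolute constants. Let $h=\lceil(3N)^{1/d}\rceil$, let $q$ be the least power of two above $Cd^2h$, and let $H\subset\mathbb F_q$ have $h$ elements.

\emph{Arithmetization.} Repeating literals if necessary, we give each clause three slots, and we identify the $3N$ slots with points of $H^d$. Let $\pi_1$ cyclically permute the slots of each variable, and let $\pi_2$ cyclically permute the slots of each clause. Both fix the unused points. Let $f_0(y)\in\{0,1\}$ be the value that makes the literal at $y$ true, and let $f_0(y)=0$ at unused points. Satisfying assignments then correspond bijectively to the functions $f\colon H^d\to\mathbb F_q$ with
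\begin{equation}\label{eq:system}
f^2-f=0,\qquad f\circ\pi_1-f=0,\qquad\prod_{j=0}^2(f-f_0)\circ\pi_2^j=0 .
\end{equation}

Every permutation of $H^d$ is a product of $2d-1$ permutations that each change a single coordinate, and such a factorization can be found in polynomial time \cite{Ben}. Consider operations on polynomials of the form
\begin{equation}\label{eq:rule}
P\ \longmapsto\ \sum_{e\in H}\Lambda_e(y)\,P(y_1,\dots,y_{i-1},e,y_{i+1},\dots,y_d),
\end{equation}
where the $\Lambda_e$ are known polynomials of individual degrees less than $h$. Composition with a permutation that changes only coordinate $i$ is realized on $H^d$ by such an operation: let $\Lambda_e$ interpolate the indicator that the new coordinate equals $e$. If instead the $\Lambda_e$ are the Lagrange polynomials in $y_i$, then \eqref{eq:rule} interpolates $P$ in the $i$th variable. Doing this for $i=1,\dots,d$ gives the zero polynomial exactly when $P$ vanishes on $H^d$.

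We thus obtain a sequence of polynomials $P_0,\dots,P_\ell$ with $\ell=O(1)$. The first has individual degrees less than $h$. Each later one arises from earlier ones and known polynomials by a sum, a product, or an operation \eqref{eq:rule}. The restriction of $P_0$ to $H^d$ solves \eqref{eq:system} if and only if three designated members of the sequence are zero. The rules give a bound on the individual degrees of each $P_j$, and these bounds are at most $q/(2d)$ if $C$ is large.

\emph{The constraints.} We take the bits of the value tables of $P_0,\dots,P_\ell$ on $\mathbb F_q^d$ as variables. For each $y\in\mathbb F_q^d$ we form a test that reads all tables on the axis-parallel planes through $y$. It checks the degree bounds on these planes, the rules at $y$, and the vanishing of the designated tables at $y$. With the values of the known polynomials hard-wired, each test is a circuit of fan-in two and size $O(q^c)$.

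We add a variable and a constraint for each gate, and require each output to be $1$. Then $N\le N'=O(q^{d+c})$. The satisfying assignment of the formula determines a solution $x^\star$.

\emph{Robustness.} Let $x$ and $F$ be as in the lemma. Call a test \emph{touched} if one of its inputs or gates belongs to $F$. Each variable occurs in $O(q^2)$ tests, so the fraction of touched tests is $\beta=O(q^{2-d}|F|)$. In every untouched test the gates are computed correctly and the output is $1$.

If a table violates its degree bound on a plane, then all tests at points of this plane are touched. By Viderman's theorem, each table is therefore within relative distance $O(\beta)$ of a polynomial that obeys its degree bound. For all but an $O(q\beta)$ fraction of the points $y$, the test at $y$ is untouched and the tables agree with these polynomials on all axis-parallel lines through $y$.

If this exceptional fraction is at least $1/2$, then $|F|=\Omega(q^{d-3})$, and the distance from $x$ to $x^\star$ is at most $N'=O(q^{c+3}|F|)$. Otherwise, by the Schwartz--Zippel lemma, the polynomials satisfy all rules and vanishing conditions identically. By uniqueness they are the polynomials of $x^\star$. Hence $x$ and $x^\star$ differ in $O(\beta q^d)=O(q^2|F|)$ table entries. Their gates can differ only in the $O(q^4|F|)$ tests that are touched or read one of these entries. In both cases the distance is $O(q^{c+4}|F|)$. Since $q=O(N^{1/d})$, any $d>(c+4)/a$ proves the lemma.
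\end{proof}

\end{document}
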